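# Universal Function Approximation on Graphs Needs Every Motif

Claude

*Autonomous unpublished manuscript*

## Abstract

Two common ways to strengthen a graph representation are to count motifs and to pool an order-dependent encoder over all orders. We prove limits on both. First, a hereditary class of motifs determines all graphs only if it is the class of all graphs. This holds for subgraph counts, induced counts, homomorphism counts into the motifs, and edit distances to them. It holds for motifs of unbounded size, even when rooted counts are passed to the Weisfeiler-Leman test of any fixed dimension. Second, Brüel-Gabrielsson's Node Parsing Algorithm needs $\Omega(\log n)$ node states to be universal on $n$-node graphs, even when it is run in every edge order. In particular, the question of whether its baseline determines every graph has a negative answer, although we show that the baseline does determine almost every graph. Both negative results come from one construction, which expresses the difference between the features of two graphs through products of determinants.

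## 1 Introduction

A representation supports universal function approximation on graphs only if it separates non-isomorphic graphs. Brüel-Gabrielsson [1] achieves this with the Node Parsing Algorithm (NPA), which adds edges one at a time and gives all nodes of a component different states. That work postulates that shared subgraphs, or motifs, are what make a representation useful for learning. It also finds that a baseline with no node states (NPBA), averaged over a few edge orders, is about as accurate as NPA.

This raises two questions. Which families of motifs determine a graph? Can pooling over orders [2] replace node identities? The arXiv source of [1] contains a case of the second question as a commented-out open problem: must two graphs be isomorphic if NPBA agrees on them over all edge orders? The hard instances for NPBA in [1] use loops and parallel edges, and they disappear once the parser is told whether an edge closes a cycle.

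Counts of small motifs are widely used as input features for graph neural networks [3, 4]. Nýdl [5] showed that motifs on at most $(1-\epsilon)n$ nodes do not determine all $n$-node graphs. Cai, Fürer and Immerman (CFI) [6] showed that no fixed dimension of the Weisfeiler-Leman (WL) test does. Neither result covers motifs that are large but simple. Indeed, the number of perfect matchings already separates some graphs of CFI type [7].

There was also reason to expect that simple motifs suffice, since Dvořák [8] proved that homomorphism counts *from* 2-degenerate graphs determine every graph. Homomorphism counts *into* all graphs do so too [9]. Restricted families of targets, including cographs, are studied in [10, 11, 12]. To our knowledge, it was not known which hereditary families suffice as targets or as subgraphs.

Our contributions are: (i) A proof that no proper hereditary family suffices. For example, there are non-isomorphic graphs with equally many copies of every planar graph and of every triangle-free graph. (ii) A proof that parsers with few node states remain incomplete on connected simple graphs after pooling over all orders. (iii) A proof that the pooled baseline determines almost every graph. Sections 2 and 3 give the statements and the construction, and the Appendices give the proofs.

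## 2 Theory

This section (i) defines the features, (ii) states the result on motifs, (iii) states the result on parsers, and (iv) explains the idea behind both.

### 2.1 Preliminaries

Graphs are finite, simple and unlabeled unless we say otherwise. A class is *hereditary* if it is closed under taking induced subgraphs.

**Definition 1.** Let $G$ and $X$ be graphs with root tuples $\bar v$ and $\bar x$ of equal length, possibly zero. All maps below must send one root tuple to the other. The *rooted statistics* are:

- $\mathrm{sub}(X,G)$, the number of injections $V(X)\to V(G)$ that send edges to edges.
- $\mathrm{ind}(X,G)$, the number of these that also send non-edges to non-edges.
- $\hom(G,X)$, the number of maps $V(G)\to V(X)$ that send edges to edges.
- $\mathrm{ovl}(X,G)=\sum_\pi \xi^{|\mathrm{dom}\,\pi|}\zeta^{e(\pi)}$, where $\pi$ ranges over partial injections from $V(X)$ to $V(G)$ and $e(\pi)$ counts the edges sent to edges.

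The overlap polynomial $\mathrm{ovl}$ has $\mathrm{sub}$ as a coefficient. Without roots, its total degree is the number of nodes and edges of a largest shared subgraph. Together with the sizes of $X$ and $G$, this gives their edit distance under insertion and deletion of edges and isolated nodes.

**Definition 2.** For a class $\mathcal C$, the *profile* $P(\bar v)$ of a tuple in $G$ lists its equalities, its adjacencies, and its rooted statistics for all $X\in\mathcal C$ and all $\bar x$. The test $\mathrm{WL}_k^{\mathcal C}$ colors $k$-tuples by $\chi_0=P$ and

$$\chi_{i+1}(\bar v)=\Big(\chi_i(\bar v),\ \{\!\!\{\big(P(\bar v,w),\chi_i(\bar v[1\to w]),\dots,\chi_i(\bar v[k\to w])\big): w\in V(G)\}\!\!\}\Big),$$

where $\bar v[j\to w]$ has its $j$th entry replaced by $w$. The test *separates* two graphs if their empty tuples have different profiles, or if their multisets of colors differ in some round.

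For empty $\mathcal C$ this is the usual $k$-dimensional WL test. For $k=1$ it bounds the power of message passing with motif counts as node and edge features.

### 2.2 Motifs

**Theorem 1 (Motif Theorem).** *Let $k\ge1$, and suppose that some graph $F$ is not an induced subgraph of any member of $\mathcal C$. There is a constant $c$ with the following property. For every $N\geq 1$ there are $2^N$ pairwise non-isomorphic connected graphs, with at most $cN$ nodes and degree at most $c$, no two of which are separated by $\mathrm{WL}_k^{\mathcal C}$.*

Every model built on these features is therefore constant on an exponentially large family of isomorphism classes.

### 2.3 Parsing in All Orders

**Definition 3** (after [1]). A *run* on $G$ is an ordering of the edges together with an orientation of each. A *parser* keeps a code $c(T)$ for each component $T$ formed by the edges read so far, and a state $h(v)$ for each node. Initially all codes are equal and all states are equal. On reading $(a,b)$, with $a\in T_1$ and $b\in T_2$, it puts $T=T_1\cup T_2$ and sets

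$$c(T)\leftarrow r_c\big(\{(c(T_1),h(a)),(c(T_2),h(b))\},\mathbb 1_{T_1=T_2}\big),$$

$$h(v)\leftarrow r_v\big(c(T),h(v),\mathbb 1_{v\in T_1}\big)\quad\text{for } v\in T.$$

Its *output* is the multiset of all codes produced. The functions $r_c$ and $r_v$ are arbitrary. The parser has *width* at most $q$ on a set of graphs if, in all runs on them, no component ever holds more than $q$ different states.

The iso-injective NPA of [1] has width $n$ on connected $n$-node graphs. NPBA has width 1 and also ignores $\mathbb 1_{T_1=T_2}$.

**Definition 4.** The *transcript* of a run lists, for each step, the node sets $T_1,T_2$, the current states of $a$ and $b$, and their degrees in $G$. The *record* of a run is its transcript up to renaming the nodes.

The record determines the output.

**Theorem 2 (Parsing Theorem).** *For all $q,k,N\ge1$ there are $2^N$ pairwise non-isomorphic connected graphs, with at most $c_k2^{O(q)}N$ nodes, such that:*

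1. *Every parser of width at most $q$ has the same multiset of records, taken over all runs, on each of them.*
2. *The $k$-dimensional WL test separates no two of them.*

*Here $c_k$ depends only on $k$.*

### 2.4 The Idea

Take a set $L$ of nodes and a family $\mathcal U$ of $|L|$ possible neighborhoods. Each bijection $\beta:L\to\mathcal U$ gives a graph $G_\beta$. We arrange that the isomorphism class of $G_\beta$ remembers the sign of $\beta$ and nothing more. An invariant $f$ then fails to separate the two classes exactly when $\sum_\beta \mathrm{sgn}(\beta)f(G_\beta)=0$.

All of our features can be expanded into products over pairs of nodes, and the signed sum turns each product into a determinant. For motifs, nonzero determinants force the motif to contain $F$. For parsers, few states force a linear dependence.

Several ingredients are borrowed. Hiding a reflection behind a gadget with only even symmetries recalls Tutte's rotors [13]. Alternating sums are classical in edge reconstruction [14]. Our orientation gadget is modeled on the subset branching program for the determinant [15]. The power-set scheme follows the usual construction of the Rado graph [16], and the outer assembly is that of CFI [6].

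## 3 Method

We (i) build the graphs from a general *scheme*, (ii) choose a scheme for each theorem, (iii) derive corollaries, and (iv) return to the baseline.

### 3.1 The Construction

We use node labels during the construction and remove them at the end. Isomorphisms of labeled graphs preserve labels. We write $\mathrm{par}(\gamma)\in\mathbb Z_2$ for the parity of a permutation.

**Orientation gadgets.** Let $L$ be an ordered set with $|L|\ge2$. For $A\subseteq L$ and $v\in L\setminus A$, put $\sigma(A,v)=|\{a\in A:a>v\}| \bmod 2$. The graph $O(L)$ has three kinds of nodes:

- The elements of $L$, which share one label.
- *Subset nodes* $(A,\varepsilon)$, for $A\subseteq L$ and $\varepsilon\in\mathbb Z_2$.
- *Step nodes* $(A,v,\varepsilon)$, for $v\in L\setminus A$. Each is adjacent to $v$, to $(A,\varepsilon)$, and to $(A\cup\{v\},\varepsilon+\sigma(A,v))$.

Subset and step nodes are labeled by their kind and by $|A|$. The *entry pair* is $(\emptyset,\cdot)$ and the *exit pair* is $(L,\cdot)$. A map *shifts* a pair by $\eta$ if it adds $\eta$ to $\varepsilon$.

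**Lemma 1.** *For $\gamma\in\mathrm{Sym}(L)$ and $\eta\in\mathbb Z_2$, exactly one automorphism of $O(L)$ extends $\gamma$ and shifts the entry pair by $\eta$. It shifts the exit pair by $\eta+\mathrm{par}(\gamma)$.*

**Definition 5.** A *scheme* consists of disjoint sets $S,L_1,\dots,L_r$ and, for each $i$, a family $\mathcal U_i$ of subsets of

$$W_i=S\cup L_1\cup\dots\cup L_{i-1}.$$

We require that $|\mathcal U_i|=|L_i|\ge2$, and that every element of $S$ lies in a member of some $\mathcal U_i$. We also require that the group $\prod_j\mathrm{Sym}(L_j)$, fixing $S$ pointwise, acts on each $\mathcal U_i$ by even permutations.

A *wiring* $\beta$ is a list of bijections $\beta_i:L_i\to\mathcal U_i$. We fix numberings of all $L_i$ and $\mathcal U_i$, and set $\mathrm{par}(\beta)=\sum_i\mathrm{par}(\beta_i)$.

**Blocks.** The block $B_\beta$ is built in three steps.

1. Take $O(L_1),\dots,O(L_r)$ with disjoint label sets. Join each exit pair to the next entry pair by the two edges that match equal values of $\varepsilon$.
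2. Give the nodes of $S$ one new common label. Give each of them a private neighbor with a label of its own.
3. Join each $v\in L_i$ to all nodes of $\beta_i(v)$.

The first entry pair and the last exit pair are the *terminal pairs*. The block is connected.

**Lemma 2.** *For wirings $\beta,\beta'$ and $\eta\in\mathbb Z_2$, exactly one isomorphism $B_\beta\to B_{\beta'}$ shifts the first terminal pair by $\eta$. It shifts the second by $\eta+\mathrm{par}(\beta)+\mathrm{par}(\beta')$.*

**Units.** Fix a connected cubic graph $Q$ of treewidth at least $k+2$. For each edge $e$ of $Q$, take a block with its own label set and any wiring. Assign its terminal pairs to the two ends of $e$.

For each node $u$ of $Q$, add four nodes with a new common label. They are indexed by the vectors $y$ of even weight on the three edges at $u$. For each such edge $e$, join $y$ to element $y_e$ of the terminal pair of $e$ at $u$.

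The result is a *unit*. Its *parity* is the sum of the parities of its wirings. Its *parts* are its blocks and its sets of four nodes. Let $Q'$ be $Q$ with every edge subdivided once. Then parts correspond to nodes of $Q'$, and terminal pairs correspond to edges of $Q'$.

**Assembly.** Take $N$ units, all using the same labels, and a path $p_0,\dots,p_N$. Give $p_0$ one new label and the other path nodes a second. Fix a node of $Q$, and join $p_j$ to the four corresponding nodes of unit $j$.

Finally, number the labels from 1, attach $a+1$ leaves to each node of label $a$, and erase the labels. A leaf belongs to the part of its neighbor, if there is one. For a fixed scheme, $Q$ and $N$, all choices of wirings give connected graphs on one node set $V$.

**Lemma 3.**

1. *Two assembled graphs are isomorphic if and only if corresponding units have equal parities. Every isomorphism preserves each part.*
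2. *If a block is rewired without changing its parity, there is an isomorphism that is the identity outside that block.*
3. *If two blocks of a unit are rewired and both change parity, then for any path between them in $Q'$ there is an isomorphism that is the identity outside the parts on that path.*

The assembled graphs thus fall into exactly $2^N$ isomorphism classes.

**Lemma 4 (cancellation).** *Fix one block of an assembled graph, and let $G_\beta$ be the graph in which that block has wiring $\beta$. For each unordered pair $uw$ of nodes, let $\phi_{uw}$ map $\{0,1\}$ to a commutative ring. Put $\phi(G)=\prod_{uw}\phi_{uw}(\mathbb 1_{uw\in E(G)})$. Then, for some ring element $K$,*

$$\sum_\beta(-1)^{\mathrm{par}(\beta)}\phi(G_\beta)=K\prod_{i=1}^r\det M_i,\qquad M_i[v,U]=\prod_{w\in W_i}\phi_{vw}(\mathbb 1_{w\in U}),\tag{1}$$

*where $v\in L_i$ and $U\in\mathcal U_i$.*

*Further, let $\bar v$ lie outside the block, and let $f$ be an isomorphism invariant of rooted graphs with values in a rational vector space. If $\sum_\beta(-1)^{\mathrm{par}(\beta)}f(G_\beta,\bar v)=0$, then $f(G_\beta,\bar v)$ does not depend on $\beta$.*

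**Lemma 5.** *Suppose that rewiring a block never changes the profile of a tuple outside that block. Then $\mathrm{WL}_k^{\mathcal C}$ separates no two assembled graphs.*

### 3.2 Existence of Required Schemes

For Theorem 1 we use the **power-set scheme**:

$$|S|=1,\qquad r=2|V(F)|+1,\qquad \mathcal U_i=\{\text{all subsets of }W_i\}.$$

The group acts trivially on $\mathcal U_1$. For $i\ge2$ we have $|W_i|\ge3$, so a transposition of $W_i$ acts on $\mathcal U_i$ by an even number $2^{|W_i|-2}$ of swaps. Hence this is a scheme.

For Theorem 2 we use the **pair scheme**. Here $|S|=3q+1$. There is one index $i$ for each choice of disjoint sets $A,B\subseteq S$ with $|A|=2$ and $|B|=q+1$, and

$$\mathcal U_i=\big\{\{a,b\}:a\in A,\ b\in B\big\}.$$

The group acts trivially on these families.

### 3.3 Corollaries

**Corollary 1.** *For a hereditary class $\mathcal C$, the following are equivalent.*

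1. *$\mathcal C$ is the class of all graphs.*
2. *The numbers $\mathrm{sub}(X,G)$, for $X\in\mathcal C$, determine every graph $G$ up to isomorphism.*
3. *The numbers $\mathrm{ind}(X,G)$ do so.*
4. *The numbers $\hom(G,X)$ do so.*
5. *The edit distances from $G$ to the members of $\mathcal C$ do so.*
6. *For some $k$, $\mathrm{WL}_k^{\mathcal C}$ separates all non-isomorphic graphs.*

By Dvořák's theorem, the numbers $\hom(X,G)$ cannot be added to this list.

**Corollary 2.** *Suppose that the distribution of a parser's output, under a uniformly random run, separates all non-isomorphic graphs with at most $n$ nodes. Then its width on these graphs is $\Omega(\log n)$. The same holds if edges are sorted by the degrees of their ends, as in [1], with ties broken uniformly.*

**Corollary 3.** *Insert the edges of a graph at independent uniform times. There are non-isomorphic connected graphs for which the merge tree, with its component sizes and times, and the birth times of cycles have the same joint distribution. In particular, their persistence diagrams have the same distribution.*

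### 3.4 The Baseline

Theorem 2 with $q=1$ answers the open problem of [1] negatively, whether outputs are compared as sets or with multiplicity. Such failures are rare, however.

**Theorem 3.** *Run NPBA on a uniformly random edge order, with an injective $r_c$ that never returns the initial code. For a $1-o(1)$ fraction of the graphs $G$ on $\{1,\dots,n\}$, every graph with the same output distribution as $G$ is isomorphic to $G$.*

The proof adapts the high-degree landmarks of Babai, Erdős and Selkow [17].

## 4 Discussion

A universal representation based on motif counts must use motifs that between them contain every graph. Pooling over orders does not remove the need for a growing number of node states. These conclusions support the choice of unique node states in [1], while Theorem 3 is consistent with the good performance of its baseline.

The results have three limitations. The constant in Theorem 1 is a tower of height $O(|V(F)|)$. The width needed for universality is only placed between $\Omega(\log n)$ and $n$. Theorem 1 also concerns models that count motifs before refining colors, and it does not cover motifs colored by the output of the refinement.

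## 5 Broader Impact

This work is theoretical. It identifies worst-case failures of some graph learning methods, and it does not predict their accuracy on any particular dataset.

## References

[1] R. Brüel-Gabrielsson. Universal function approximation on graphs. *NeurIPS*, 2020. arXiv:2003.06706.

[2] R. Murphy, B. Srinivasan, V. Rao, B. Ribeiro. Relational pooling for graph representations. *ICML*, 2019.

[3] G. Bouritsas, F. Frasca, S. Zafeiriou, M. Bronstein. Improving graph neural network expressivity via subgraph isomorphism counting. *IEEE TPAMI* 45, 2023.

[4] P. Barceló, F. Geerts, J. Reutter, M. Ryschkov. Graph neural networks with local graph parameters. *NeurIPS*, 2021.

[5] V. Nýdl. Finite undirected graphs which are not reconstructible from their large cardinality subgraphs. *Discrete Math.* 108, 1992.

[6] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

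[7] A. Dawar, G. Wilsenach. Symmetric arithmetic circuits. *ICALP*, 2020.

[8] Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64, 2010.

[9] L. Lovász. *Large Networks and Graph Limits*, Chapter 5. AMS, 2012.

[10] D. Garijo, A. Goodall, J. Nešetřil. Distinguishing graphs by their left and right homomorphism profiles. *European J. Combin.* 32, 2011.

[11] D. Garijo, A. Goodall, J. Nešetřil. Polynomial graph invariants from homomorphism numbers. arXiv:1308.3999.

[12] A. Atserias, P. Kolaitis, W.-L. Wu. On the expressive power of homomorphism counts. *LICS*, 2021.

[13] W. T. Tutte. Codichromatic graphs. *J. Combin. Theory B* 16, 1974.

[14] L. Lovász. A note on the line reconstruction problem. *J. Combin. Theory B* 13, 1972.

[15] N. Nisan. Lower bounds for non-commutative computation. *STOC*, 1991.

[16] R. Rado. Universal graphs and universal functions. *Acta Arith.* 9, 1964.

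[17] L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. *SIAM J. Comput.* 9, 1980.

[18] P. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B* 58, 1993.

[19] B. Bollobás. *Random Graphs*, 2nd edition, Chapter 3. Cambridge University Press, 2001.

# Appendices

## A The Construction

### A.1 Proof of Lemma 1

Let $\iota(A)$ be the number of pairs in $A$ inverted by $\gamma$, modulo 2. A pair $\{a,v\}$ is inverted when exactly one of $a>v$ and $\gamma a>\gamma v$ holds. Therefore

$$\iota(A\cup\{v\})=\iota(A)+\sigma(A,v)+\sigma(\gamma A,\gamma v).$$

This identity shows that

$$v\mapsto\gamma v,\qquad (A,\varepsilon)\mapsto(\gamma A,\varepsilon+\eta+\iota(A)),\qquad (A,v,\varepsilon)\mapsto(\gamma A,\gamma v,\varepsilon+\eta+\iota(A))$$

is an automorphism. Its shifts are as claimed, because $\iota(\emptyset)=0$ and $\iota(L)=\mathrm{par}(\gamma)$.

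For uniqueness, note that $(A,v,\varepsilon)$ is the only node of its label adjacent to both $v$ and $(A,\varepsilon)$. It has just one neighbor among the subset nodes of size $|A|+1$, and every such subset node arises in this way. Induction on $|A|$ now determines the automorphism from $\gamma$ and $\eta$. ∎

### A.2 Proof of Lemma 2

An isomorphism fixes $S$ pointwise because of the private neighbors. It restricts to a permutation $\gamma_i$ of each $L_i$. Write $\gamma$ for the combined map.

The wiring edges are preserved exactly when $\beta_i'(\gamma_iv)=\gamma(\beta_i(v))$ for all $i$ and all $v\in L_i$. The right side involves only $\gamma_1,\dots,\gamma_{i-1}$, so these equations have a unique solution. Since $\gamma$ permutes $\mathcal U_i$ evenly, the solution satisfies

$$\mathrm{par}(\gamma_i)=\mathrm{par}(\beta_i)+\mathrm{par}(\beta_i').$$

The edges between consecutive gadgets are preserved exactly when the two pairs they join have equal shifts. Apply Lemma 1 to the gadgets in order. ∎

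### A.3 Proof of Lemma 3

The added leaves are exactly the nodes of degree one, and their number at a node gives its label. So every isomorphism preserves labels. It therefore fixes each $p_j$ and preserves each unit and each part. Conversely, an isomorphism of the labeled graphs extends to the leaves, fixing the leaves of every fixed node.

An isomorphism between units shifts each terminal pair, and so assigns an element of $\mathbb Z_2$ to each edge of $Q'$. Such an assignment comes from an isomorphism if and only if two conditions hold:

- At each node $u$ of $Q$ the three shifts sum to zero, so that they preserve the even vectors.
- At each block the two shifts sum to the change in its parity, as in Lemma 2.

Adding all the conditions counts each shift twice. So the parity of a unit is an invariant.

The zero assignment proves (2). The assignment that is 1 exactly on the edges of the path proves (3). In both cases the uniqueness in Lemma 2 makes the map the identity on the other blocks. Since $Q'$ is connected, repeated use of (2) and (3) proves the remaining direction of (1). ∎

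### A.4 Proof of Lemma 4

A pair $vw$ with $v\in L_i$ and $w\in W_i$ is an edge exactly when $w\in\beta_i(v)$. No other pair depends on $\beta$. Let $K$ be the product of the factors from these other pairs. Then

$$\phi(G_\beta)=K\prod_{i=1}^r\prod_{v\in L_i}M_i[v,\beta_i(v)].$$

The bijections $\beta_i$ range independently, so the Leibniz formula gives (1).

By Lemma 3(2), $f(G_\beta,\bar v)$ depends only on $\mathrm{par}(\beta)$. Half of the wirings have each parity. The signed sum is thus a positive multiple of the difference between the two values. ∎

### A.5 Proof of Lemma 5

It suffices to treat assembled graphs $G$ and $H$ whose parities differ in exactly one unit. For each block $e$ of that unit, fix a graph $G_e$ obtained from $G$ by changing the parity of $e$. Then $H\simeq G_e$ by Lemma 3.

The graph $Q'$ has treewidth at least $k+2$. By the haven theorem [18], we can assign to every set $Z$ of at most $k+2$ nodes a component $D(Z)$ of $Q'-Z$, such that $Z\subseteq Z'$ implies $D(Z')\subseteq D(Z)$.

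If $|Z|\le k+1$, then $D(Z)$ has at least two nodes, since a sole node could be added to $Z$. Hence $D(Z)$ contains a node that corresponds to a block.

For a tuple $\bar v$ of length at most $k+1$, let $Z(\bar v)$ be the set of parts of the unit that it meets. Call $\bar v$ in $G$ and $\bar v'$ in $H$ *matched* if, for some block $e\in D(Z(\bar v))$, some isomorphism $H\to G_e$ sends $\bar v'$ to $\bar v$. By Lemma 3(3), this then holds for every block $e\in D(Z(\bar v))$.

The empty tuples are matched. Deleting or reordering entries keeps tuples matched. Matched tuples have equal profiles by the hypothesis, because $\bar v$ avoids $e$.

Now let $\bar v,\bar v'$ be matched and of length at most $k$. For each part $g$ of the unit, choose a block

$$e_g\in D(Z(\bar v)\cup\{g\})\subseteq D(Z(\bar v))$$

and an isomorphism $\psi_g:H\to G_{e_g}$ that sends $\bar v'$ to $\bar v$. Define $\theta$ to be $\psi_g$ on $g$. Outside the unit, let $\theta$ agree with any one of these isomorphisms. Since isomorphisms preserve parts, $\theta$ is a bijection of $V$. By construction, $(\bar v,\theta w)$ and $(\bar v',w)$ are matched for every $w$.

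Using $\theta$ to compare the multisets in Definition 2, induction on $i$ shows that matched $k$-tuples have equal colors $\chi_i$. Extending the empty tuples $k$ times gives a bijection between the $k$-tuples of $H$ and those of $G$ that consists of matched pairs. So the multisets of colors agree in every round. ∎

## B The Theorems

### B.1 Proof of Theorem 1

Use the power-set scheme, and let $t=|V(F)|$. The sizes and degrees are as required, and Lemma 3 gives $2^N$ isomorphism classes. By Lemmas 4 and 5, it remains to show that every statistic rooted outside a block has signed sum zero over the wirings of that block.

Let $F^+$ be $F$ with a pendant neighbor added at each node. It has $2t$ nodes, and none is isolated.

**Claim.** Let $R$ be a graph on $V$ with no induced $F^+$. Suppose that, for pairs inside $W_{2t+1}$, the function $\phi_{uw}$ depends only on whether $uw\in E(R)$. Then $\det M_i=0$ for some $i\le 2t$.

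Suppose that all these determinants are nonzero. The row of $M_i$ indexed by $v$ depends only on the $R$-neighborhood of $v$ in $W_i$. The rows are distinct, so these neighborhoods are distinct. Since $|L_i|=2^{|W_i|}$, every subset of $W_i$ occurs as one of them. We can therefore choose $v_i\in L_i$, for $i=1,\dots,2t$ in turn, with any prescribed adjacencies to $v_1,\dots,v_{i-1}$. This produces an induced $F^+$ in $R$, and proves the claim.

Fix $X\in\mathcal C$ and the roots. Each statistic is a sum over a set of maps $\pi$ that does not depend on $\beta$. We show that the signed sum vanishes for each $\pi$ separately.

*Overlaps and subgraphs.* For a partial injection $\pi$, let $R$ have as edges the images of the edges of $X$ within $\mathrm{dom}\,\pi$. Put $\phi_{uw}(0)=1$. Put $\phi_{uw}(1)=\zeta$ on edges of $R$, and $\phi_{uw}(1)=1$ elsewhere. The term of $\pi$ is $\xi^{|\mathrm{dom}\,\pi|}\phi(G_\beta)$. The graph $R$ is an induced subgraph of $X$ with isolated nodes added, so it has no induced $F^+$. The claim and (1) apply. This also covers $\mathrm{sub}$, which is a coefficient of $\mathrm{ovl}$.

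*Homomorphisms.* For a map $\pi:V\to V(X)$, let $uw\in E(R)$ when $\pi(u)\pi(w)\in E(X)$. Put $\phi_{uw}(0)=1$ and $\phi_{uw}(1)=\mathbb 1_{uw\in E(R)}$. Then $\phi(G_\beta)$ indicates whether $\pi$ is a homomorphism. If $R$ had an induced $F^+$, the pendant nodes would force the nodes of $F$ to have distinct images. Those images would induce $F$ in $X$, which is impossible. The claim and (1) apply again.

*Induced subgraphs.* For an injection $\pi:V(X)\to V$, define $R$ as for overlaps. For pairs inside the image of $\pi$, let $\phi_{uw}(x)$ be 1 if $x=\mathbb 1_{uw\in E(R)}$, and 0 otherwise. For other pairs let $\phi_{uw}$ be constantly 1. Then $\phi(G_\beta)$ indicates whether $\pi$ is an induced embedding. If some $w\in W_{2t+1}$ is outside the image, the columns $\emptyset$ and $\{w\}$ of $M_{2t+1}$ are equal. Otherwise the claim applies. In both cases (1) vanishes. ∎

### B.2 Proof of Theorem 2

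Use the pair scheme. It has $2^{O(q)}$ sets $L_i$, each of size $2q+2$, so a block has $2^{O(q)}$ nodes. Replacing labels by leaves at most squares the size of a unit, up to a constant factor. This gives the size bound. Statement (2) is Lemma 5 with $\mathcal C$ empty.

For statement (1), fix a parser and one block. It suffices to show that the multiset of records of $G_\beta$ does not depend on $\beta$.

The degree of each node is independent of $\beta$, because each node of $L_i$ receives exactly two wiring edges and each member of $\mathcal U_i$ is used once. All nodes of one $L_i$ have the same degree. By the symmetry of the scheme, so do all nodes of $S$. Let $m$ be the number of edges.

*Counting runs with a given transcript.* Fix a transcript $\tau$ that occurs on some $G_\beta$. By induction on the steps, $\tau$ determines every component, code and state at every time.

Let $A_j$ be the set of nodes in the component $T_1$ of step $j$ that have, just before that step, the state and degree listed for $a$. Define $B_j$ in the same way from $T_2$ and $b$. By the same induction, a run on any $G_\beta$ has transcript $\tau$ exactly when its $j$th edge goes from $A_j$ to $B_j$ for every $j$.

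With indeterminates $z_1,\dots,z_m$, put

$$Y_{uw}=\sum_{j=1}^m z_j\big(\mathbb 1_{u\in A_j,\,w\in B_j}+\mathbb 1_{w\in A_j,\,u\in B_j}\big).$$

The number of runs with transcript $\tau$ is the coefficient of $z_1\cdots z_m$ in $\prod_{uw\in E(G_\beta)}Y_{uw}$. This product is $\phi(G_\beta)$ for $\phi_{uw}(0)=1$ and $\phi_{uw}(1)=Y_{uw}$.

*Finding a singular matrix.* The graph is connected, so there is a first step $j_0$ after which some component $T$ contains more than $q$ nodes of $S$. Then $|T\cap S|\le2q$, and hence $|S\setminus T|\ge q+1$. In what follows, states are taken just after step $j_0$.

If $u,u'\in T$ have equal states and degrees, then

$$Y_{uw}=Y_{u'w}\qquad\text{for every } w\notin T.\tag{2}$$

Indeed, for $j\le j_0$ the set $A_j\cup B_j$ lies inside $T$ or is disjoint from it, so $z_j$ appears on neither side. After step $j_0$, the nodes $u$ and $u'$ stay in one component and receive identical updates. They therefore belong to the same sets $A_j$ and $B_j$ for $j>j_0$.

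By the width bound, two nodes $a,a'\in T\cap S$ have equal states. Choose $B\subseteq S\setminus T$ of size $q+1$, and let $i$ be the index for $\{a,a'\}$ and $B$. Its matrix is

$$M_i[v,\{x,b\}]=Y_{vx}Y_{vb}\qquad(v\in L_i,\ x\in\{a,a'\},\ b\in B).$$

By (2) and the width bound, the vectors $(Y_{vb})_{b\in B}$ with $v\in L_i\cap T$ take at most $q$ values. Since $|B|=q+1$, there is a nonzero vector $\mu$ over $\mathbb Q(z_1,\dots,z_m)$ with $\sum_b\mu_bY_{vb}=0$ for all these $v$. For every $v\in L_i$ we then have

$$\sum_{b\in B}\mu_b\big(M_i[v,\{a,b\}]-M_i[v,\{a',b\}]\big)=(Y_{va}-Y_{va'})\sum_{b\in B}\mu_bY_{vb}=0.$$

The second factor vanishes when $v\in T$, and the first vanishes by (2) when $v\notin T$. So the columns of $M_i$ are dependent, and $\det M_i=0$.

*Conclusion.* By (1), the number of runs with transcript $\tau$ has signed sum zero over $\beta$. Adding over all transcripts with a given record, the same holds for the number of runs with that record. This number is an isomorphism invariant, so Lemma 4 shows that it does not depend on $\beta$. ∎

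### B.3 Proofs of the Corollaries

*Corollary 1.* A proper hereditary class excludes some $F$ as an induced subgraph. Theorem 1 then refutes (2) to (6), since its graphs also have equal numbers of nodes and edges.

Now let $\mathcal C$ be the class of all graphs. Statement (4) is the theorem that the function $\hom(G,\cdot)$ determines $G$ [9]. The other statements follow by taking $X$ to be each of the two graphs being compared. ∎

*Corollary 2.* Under each of the stated rules, the probability of a run is a function of its record. So is the output. Apply Theorem 2 with $k=N=1$. ∎

*Corollary 3.* The order of the edges is uniform and independent of the sorted list of times. Orient the edges uniformly at random. The listed objects are functions of the record and the sorted times. Apply Theorem 2 with $q=1$. ∎

### B.4 Proof of Theorem 3

**What the distribution determines.** The output gives the numbers $n$ and $m$ of nodes and edges. Call a node order *connected* if every initial segment induces a connected graph. Its *sequence* is $e=(e_1,\dots,e_n)$, where $e_i$ counts the edges among the first $i$ nodes. We first recover the multiset of these sequences.

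Call an edge order *growing* if every edge after the first meets an earlier edge, and all nodes are eventually met. Let $j_i$ be the number of edges read before the $(i+1)$st node is met, with $j_1=0$ and $j_n=m$.

The output shows whether an order is growing, and if so it gives $j$. To see this, let $c_0$ be the initial code. Every later edge meets an earlier one exactly when $r_c(\{c_0,c_0\})$ occurs only once. In that case each later code is $r_c(\{c,c_0\})$ or $r_c(\{c,c\})$, with $c$ the preceding code, according to whether a new node is met. By injectivity this chain can be read from the output.

A growing order, with an orientation of its first edge, yields a connected node order. Fix a connected node order with sequence $e$. The number of growing orders with a given $j$ that yield it is zero unless $j\le e$ in every coordinate. In that case it is

$$\prod_{i=2}^n(e_i-e_{i-1})\frac{(e_i-j_{i-1}-1)!}{(e_i-j_i)!}.$$

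The $i$th factor chooses the edge that attaches node $i$, and then the further edges read before the next node. These coefficients form a triangular matrix, indexed by the strictly increasing sequences from 0 to $m$, with positive diagonal. Inverting it recovers the number of connected node orders with each sequence.

**Typical graphs.** Let $\ell=\lceil5\log_2n\rceil$. A uniformly random $G$ has the following properties with probability $1-o(1)$.

- (a) Every set of $i$ nodes spans $i^2/4+o(n^2)$ edges, uniformly over sets. All degrees are at least $n/3$. Deleting at most $\ell+2$ nodes leaves $G$ connected.
- (b) Consecutive values among the $\ell+1$ largest degrees differ by more than $\ell+4$.
- (c) Call the $\ell$ nodes $t_1,\dots,t_\ell$ of largest degree *landmarks*. For any other node $u$, let $s(u)\in\{0,1\}^\ell$ list its adjacencies to them. The integer vectors $s(u)+s(v)$ are distinct for distinct pairs $\{u,v\}$ of non-landmarks.

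Property (a) follows from Chernoff bounds, which also give every two nodes at least $n/5$ common neighbors. Property (b) follows from the degree-gap theorem in [19]. It states that if $\ell\to\infty$, $\ell=o((n/\log n)^{1/4})$ and $\alpha(n)\to0$, then with probability $1-o(1)$ these gaps are at least $\alpha(n)\ell^{-2}\sqrt{n/\log n}$.

For (c), fix two distinct pairs and let $U$ be their union. The $\ell$ nodes of largest degree in $G-U$, with ties broken by index, are independent of the edges at $U$. So the two sums of adjacencies to these nodes agree with probability at most $2^{-\ell}$. If (b) holds and $U$ contains no landmark, these nodes are the landmarks. A union bound over at most $n^4$ choices proves (c). Note that (c) also makes $s$ injective.

**Any graph with the same distribution is highly connected.** Let $G$ satisfy (a) to (c), and let $H$ have the same output distribution. Then $H$ has the same sequences, so it is connected. Every connected set in $H$ is an initial segment of a connected order, and so obeys the edge estimate in (a).

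Suppose that $H$ has a smallest disconnecting set $Z$ with $|Z|\le\ell+2$. Let $C$ be a smallest component of $H-Z$, and put $i=|C|\le n/2$. By minimality, every node of $Z$ has a neighbor in every component of $H-Z$. Hence $H-C$ is connected. Counting edges gives

$$n^2/4\le i^2/4+(n-i)^2/4+o(n^2),$$

so $i=o(n)$. A connected order that begins with $H-C$ then ends in a node of degree $o(n)$. But every sequence of $G$ has $e_n-e_{n-1}\ge n/3$. So no such $Z$ exists.

**Reconstruction.** In both graphs, any list of at most $\ell+2$ distinct nodes is therefore the reversed end of a connected order. Delete the listed nodes in turn, and call their degrees at the times of deletion the *reading* of the list. These numbers are differences $e_i-e_{i-1}$. So $G$ and $H$ have the same set of readings.

Lists of length one show that the two graphs have the same set of degrees. An entry of a reading is at most $\ell+1$ below the full degree of its node. By (b), it therefore shows whether that node has the degree of a landmark, and of which one. No reading of $G$ shows the same landmark twice. So $H$ has exactly one node of each landmark degree, and we call these nodes $t_1,\dots,t_\ell$ as well.

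The lists $(t_i,t_j)$ show that adjacencies between landmarks agree in the two graphs. For a non-landmark $u$, the list $(u,t_1,\dots,t_\ell)$ then gives $\deg u$ and $s(u)$. The graph $G$ has $n-\ell$ different vectors $s(u)$, so the non-landmarks of $H$ correspond bijectively to those of $G$, preserving both $s$ and degree.

Finally, the list $(u,v,t_1,\dots,t_\ell)$ in $H$ gives

$$s(u)+s(v)\qquad\text{and}\qquad \deg u+\deg v-\mathbb 1_{uv\in E(H)}.$$

The same reading occurs in $G$. By (c), it comes from the pair corresponding to $\{u,v\}$. Since degrees agree, that pair is adjacent in $G$ exactly when $uv\in E(H)$. The correspondence is an isomorphism. ∎
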